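# Partly Submodular Multi-Label Optimization: A Structural Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** An energy over linearly ordered labels can be minimized efficiently if its terms are submodular or if its graph has bounded treewidth. We determine how far the two conditions can be mixed when the number of labels is part of the input. A *pattern* prescribes the graph and the edges on which submodularity may fail, and we define its *width*. On a class of patterns of bounded width, a linear program of polynomial size minimizes all energies of any fixed order. On a class of unbounded width, already for first-order energies, exact linear programs need an unbounded exponent in the number of labels. If the class is recursively enumerable, minimization is also W[1]-hard. There is a single obstruction: the planar grid with non-submodular terms only along its top row.

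**Key words:** multi-label, submodularity, treewidth, MRF, LP relaxation, parameterized complexity

## 1 Introduction

Many labeling problems in computer vision are posed as the minimization of a Markov random field energy. Two classical conditions guarantee a global minimum in polynomial time for any number of labels:

(**SM**) the terms are submodular with respect to a linear order of the labels [2,3],

(**TW**) the graph has bounded treewidth [4].Windheuser, Ishikawa and Cremers [1] approach energies that violate (**SM**) by generalized roof duality. They split each pairwise term into a submodular and a supermodular part and solve a submodular problem with twice as many variables. This gives a lower bound and, for every variable, a range containing an optimal label. If the supermodular parts vanish, the bound is exact. Otherwise there may remain an unsolved problem in which some terms are submodular and others are not. This raises the question of where non-submodular terms may lie if the energy is to be minimized exactly, by any method.

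Earlier classifications restrict the graph or the terms as a whole. If all terms are arbitrary, (**TW**) is necessary under standard complexity assumptions [5,6,7,8]. If the graph is arbitrary, the tractable finite-valued languages are known [9]. Global restrictions of both kinds are combined in [10,11]. For binary labels, Weller et al. [12,13] relate the tightness of the triplet relaxation to the position of the non-submodular edges. Algorithms that combine a tree decomposition with a tractable base class are known for constraint satisfaction [14] and for bipartite graphs [15].

We answer the question for every class of patterns, with the number of labels part of the input (Theorem 1). The tractable side is an elementary combination of (**SM**) and (**TW**), using an adaptation of the decompositions in [15]. Our main contribution is the converse: no other class is tractable. This holds unconditionally for linear programs. For arbitrary algorithms it holds for recursively enumerable classes, unless FPT = W[1].

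```
o===o===o===o===o===o      ===  arbitrary term
|   |   |   |   |   |
o---o---o---o---o---o      ---  submodular term
|   |   |   |   |   |
o---o---o---o---o---o
:   :   :   :   :   :
```

**Fig. 1. The obstruction $P_k$.** Every pattern of sufficiently large width contains this $k\times k$ grid as a minor.

The difficult case is shown in Figure 1. The usual hardness proofs for grids send information along wires that cross. Planar first-order submodular energies have no crossing gadget, and here the arbitrary terms are confined to the border. We therefore use the whole interior as an electrical network. A quadratic smoothness prior makes the optimal interior labels linear functions of the border labels. With suitably chosen signals on the border, the network produces any prescribed quadratic interaction between them.

Section 2 fixes notation and Section 3 defines the width. Section 4 states the dichotomy, and Section 5 treats the grid of Figure 1. Section 6 describes an implementation by graph cuts, and Section 7 specializes to image grids. The proofs are in the appendix.

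## 2 Notation

The label set is $\mathcal L=\{0,\dots,\ell-1\}$, or any other interval of $\ell$ integers. An *energy* on a finite set $V$ of variables is a sum

$$f(\mathbf x)=\sum_c\gamma_c(\mathbf x_c),\qquad \mathbf x\in\mathcal L^V .$$

Each term depends on a set $c\subseteq V$ and is given by a table of rational numbers. The energy is *first-order* if all terms have at most two variables.

A function of two labels is *submodular* if

$$\gamma(a,b)+\gamma(a',b')\le\gamma(a,b')+\gamma(a',b)\qquad\text{for } a<a',\ b<b'.$$

For example, $-\lambda ab$ and $\lambda(a-b)^2$ are submodular for $\lambda\ge0$. A term is *submodular in $i,j$* if it is submodular in $(x_i,x_j)$ whenever its other variables are fixed. It is *submodular* if this holds for all pairs. Equivalently, $\gamma(\min(\mathbf x,\mathbf y))+\gamma(\max(\mathbf x,\mathbf y))\le\gamma(\mathbf x)+\gamma(\mathbf y)$ [1, Lemma 5].

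The *relaxation of level $r$* has a probability distribution $\mu_S$ on $\mathcal L^S$ for every $S\subseteq V$ with $|S|\le r$. These distributions must agree under marginalization. The objective is to minimize $\sum_c\mathbb E_{\mu_c}\gamma_c$.

## 3 Patterns and Their Width

**Definition 1.** A *pattern* $(G,N)$ is a graph $G=(V,E)$ with a set $N\subseteq E$ of *free* edges. An energy *fits* the pattern if every term depends on a clique of $G$ and is submodular in each pair of its variables that is not in $N$.

**Definition 2.** A *decomposition* of $(G,N)$ is a rooted tree decomposition of $G$ with bags $B_t$, together with sets $A_t\subseteq B_t$, such that for every node $t$:

- (D1) $A_t$ contains the intersection of $B_t$ with the bag of its parent;
- (D2) every free edge inside $B_t$ has an end in $A_t$;
- (D3) the bag of each child of $t$ contains at most one vertex of $B_t\setminus A_t$.

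The *width* $w(G,N)$ is the minimum of $\max_t|A_t|$ over all decompositions.

The bags may be arbitrarily large. If $N=\emptyset$, the width is $0$. Taking $A_t=B_t$ shows that the width never exceeds the treewidth plus one. Condition (D3) exploits the linear order: every function of a single label is submodular, however complicated the subproblem that defines it.

For lower bounds we allow arbitrary linear programs.

**Definition 3.** An *exact LP* for $(G,N)$ and $\ell$ is a polytope with an affine map to vectors $\mu=(\mu_i(a),\mu_{ij}(a,b))$, with the following property. For every first-order energy $f$ with $\ell$ labels that fits $(G,N)$, the minimum of

$$\sum_{i,a}\gamma_i(a)\mu_i(a)+\sum_{ij,a,b}\gamma_{ij}(a,b)\mu_{ij}(a,b)$$

over the polytope equals $\min f$. Its *size* is the number of inequalities describing the polytope.

## 4 The Dichotomy

**Theorem 1 (Dichotomy).** *Let $\mathcal C$ be a class of patterns, and let the number of labels be part of the input.*

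*(a) Suppose that all patterns in $\mathcal C$ have width at most $w$. Then the relaxation of level $w+d$ is exact for every energy that fits one of them and has at most $d$ variables per term. For fixed $w$ and $d$, a minimizer can be found in polynomial time.*

*(b) Suppose that the width is unbounded on $\mathcal C$. Then for every $\alpha$ there is a pattern in $\mathcal C$ whose exact LPs have size greater than $\ell^\alpha$ for infinitely many $\ell$. In particular, no fixed level is exact on $\mathcal C$.*

*(c) Suppose that the width is unbounded and $\mathcal C$ is recursively enumerable. Then minimizing first-order energies that fit patterns in $\mathcal C$ is W[1]-hard with parameter $|V|$. Unless FPT = W[1], there is no polynomial-time algorithm.*

The case $N=E$ of (c) is essentially the theorem of Grohe, Schwentick and Segoufin [5].

For (b) and (c), we first reduce all classes to one family of patterns.

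**Definition 4.** A pattern $(G',N')$ is a *minor* of $(G,N)$ if $G$ has disjoint connected *branch sets*, one for each vertex of $G'$, such that every edge of $G'$ is represented by an edge between the corresponding branch sets. Free edges must be represented by free edges.

Let $P_k$ be the $k\times k$ grid whose free edges are the $k-1$ edges of its top row.

**Theorem 2 (Obstruction).** *For every $k\ge2$ there is a number $w_k$ such that every pattern of width greater than $w_k$ has $P_k$ as a minor.*

The proof combines the rooted grid theorem of Marx, Seymour and Wollan [16] with the standard induction on tangles from [17].

## 5 The Grid with a Free Border

We first explain why wires cannot cross inside $P_k$. Let $\mathbf x,\mathbf y$ minimize a first-order submodular energy. Exchange their labels on one connected component of $\{i:x_i>y_i\}$. On each edge leaving the component, this replaces two label pairs by their minimum and maximum. So the two new labelings are again minimizers.

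Now let the graph be planar, with terminals $a,b,c,d$ in this order on its outer face. Suppose that $\mathbf x$ exceeds $\mathbf y$ at $a,c$ and $\mathbf y$ exceeds $\mathbf x$ at $b,d$. By planarity, either $a,c$ lie in different components of $\{x_i>y_i\}$, or $b,d$ lie in different components of $\{y_i>x_i\}$. An exchange then breaks one of the intended equalities $x_a=x_c$ and $x_b=x_d$.

The next lemma avoids crossings. Let $k=2^m$. Number the top row $U$ of $P_k$ by $1,\dots,k$, and let $I$ be the set of the other vertices. Divide $U$ into blocks

$$U_1=\{1,2\},\qquad U_j=\{2^{j-1}+1,\dots,2^j\}\quad(2\le j\le m).$$

**Lemma 1.** *From a symmetric rational $m\times m$ matrix $J$ one can compute signs $\sigma_p\in\{-1,1\}$ for $p\in U$, a rational matrix $H$, a rational positive definite matrix $Q_{II}$, and a rational quadratic form $R$ on the vertices of $P_k$, such that:*

1. *A product $x_px_q$ with $p\ne q$ occurs in $R$ only if $pq$ is a non-free edge, and its coefficient is then negative.*
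2. *If $x_p=\sigma_ps_j$ for all $j$ and all $p\in U_j$, then*

$$R(\mathbf x)=\mathbf s^\top J\mathbf s+(\mathbf x_I-H\mathbf s)^\top Q_{II}(\mathbf x_I-H\mathbf s).\tag{1}$$

Thus $R$ is planar and submodular. The free edges are needed only to enforce $x_p=\pm x_{p+1}$ inside the blocks. Minimizing over real interior values leaves an arbitrary quadratic form in $\mathbf s$. The proof uses a simple case of the relation between disjoint paths and minors of the response matrix of a network, which is developed in [18].

**Lemma 2.** *Let $h\ge2$ and $m=h(h+1)/2$, and let $(G,N)$ have $P_{2^m}$ as a minor. Given $n$ and relations $E_{ij}\subseteq\{1,\dots,n\}^2$ for $1\le i<j\le h$, call $\mathbf u\in\{1,\dots,n\}^h$ a solution if $(u_i,u_j)\in E_{ij}$ for all $i<j$. One can construct a first-order energy $f\ge0$ that fits $(G,N)$ and has $O(n^3)$ labels, such that:*

1. *There is a map from the labelings with $f=0$ onto the solutions.*
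2. *For each $i<j$ there is a variable whose label, in any such labeling, determines $(u_i,u_j)$.*

*The construction takes time $O(n^\beta)$ for an absolute constant $\beta$. The implied constants are computable from $h$ and $(G,N)$.*

The exponent $3$ does not depend on $h$. Parts (b) and (c) of Theorem 1 both rest on this fact.

## 6 Implementation

The linear program in Theorem 1(a) does not require a decomposition. If one of width $w$ is available, a first-order energy can instead be minimized with at most $\ell^w$ minimum cuts per node.

Assign each term to one bag containing its variables, and process the tree from the leaves. At node $t$, enumerate the labelings of $A_t$. Once $A_t$ is fixed, the free terms depend on at most one variable by (D2). So do the tables received from the children, by (D3). The remaining energy on $B_t\setminus A_t$ is submodular, and one minimum cut minimizes it [3]. By (D1), these minima determine the table to be passed to the parent.

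Roof duality can be applied first. Restrict every variable to its range from [1], and substitute the variables whose range is a single label. Declare an edge free only if its term is still not submodular. For instance, the truncated term $\min(|x_p-x_q|,T)$ is submodular whenever all differences between the two ranges are at most $T$. Only the width of the reduced pattern then matters.

Theorem 1(c) also limits such reductions. On a class as in (c), unless FPT = W[1], no polynomial-time method can always narrow some non-singleton range while retaining a minimizer. Otherwise at most $|V|\ell$ applications would solve the problem.

## 7 Image Grid Example

On a complete image grid, the criterion becomes a count.

**Corollary 1.** *If $G$ is a square grid with the 4-neighborhood and $w=w(G,N)$, then*

$$w\le|N|\le4w+16w^3 .$$

*Hence, unless FPT = W[1], a recursively enumerable class of such patterns is tractable in polynomial time, with $\ell$ part of the input, if and only if its number of free edges is bounded.*

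So no placement of a growing number of unrestricted terms is harmless. It does not help to put them far apart or to confine them to the image border.

## 8 Conclusion

For energies of fixed order with arbitrarily many labels, bounded width characterizes the classes of patterns that a fixed level of the LP hierarchy solves. For recursively enumerable classes it also characterizes polynomial-time solvability, unless FPT = W[1]. The hard energies consist only of unary terms and quadratic pairwise terms.

Our lower bounds use large label sets, and we make no claim for a fixed number of labels. We also do not classify patterns that additionally promise certain edges to be supermodular.

## A Proof of Tractability

We use a classical fact [19]. Among all joint distributions with given one-variable marginals, the expectation of a submodular function is minimized by the *quantile coupling*. This coupling draws one uniform $\xi\in(0,1)$ and gives every variable the $\xi$-quantile of its marginal.

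To see this, choose a minimizing distribution that maximizes $\mathbb E(\sum_ix_i)^2$. If its support contained two incomparable points, we could move equal mass from them to their minimum and maximum, contradicting the choice. So the support is a chain, and the distribution is the quantile coupling.

*Proof (Theorem 1(a)).* Take a decomposition of width at most $w$ and a feasible point $\mu$ of level $w+d$. We draw a labeling from the root downward.

On reaching $t$, assume that the variables shared with the parent are distributed according to $\mu$. They lie in $A_t$ by (D1), and the other variables of $B_t$ are still unlabeled. Label the rest of $A_t$ by the conditional distribution under $\mu_{A_t}$. Then label $B_t\setminus A_t$ by the quantile coupling of the conditional marginals $\mu(x_i\mid\mathbf x_{A_t})$.

For every $i\in B_t$, the labels on $A_t\cup\{i\}$ are now distributed according to $\mu$. By (D3), our assumption holds at every child.

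The variables $c$ of a term form a clique, so they lie in some bag $B_t$. For fixed $\mathbf x_{A_t}$, the term is submodular in $c\setminus A_t$ by (D2). The distribution $\mu_{A_t\cup c}$, conditioned on $\mathbf x_{A_t}$, has the same one-variable marginals as our quantile coupling. Therefore $\mathbb E\gamma_c(\mathbf x_c)\le\mathbb E_{\mu_c}\gamma_c$. Summing over the terms shows that the relaxation is exact.

The relaxation has size $(|V|\ell)^{O(w+d)}$. A minimizer is obtained by fixing the variables one at a time with large unary penalties, which do not change the pattern. □

## B Proof of the Obstruction Theorem

A *separation* of $G$ is a pair $(G_1,G_2)$ of edge-disjoint subgraphs with union $G$. Its order is the number of their common vertices. A *tangle of order $K$* is a set of separations of order less than $K$ with three properties:

- It contains $(G_1,G_2)$ or $(G_2,G_1)$ for every separation of order less than $K$.
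- No three first members have union $G$.
- No first member contains every vertex.

We use the following case of the main theorem of [16].

**Lemma 3 ([16]).** *For every $g$ there is $K$ with the following property. Let $\mathcal T$ be a tangle of order at least $K$ in $G$, and let $Z$ be a set of $g$ vertices. Suppose that no $(G_1,G_2)\in\mathcal T$ of order less than $g$ has $Z\subseteq V(G_1)$. Then $G$ has a $g\times g$ grid minor in which each branch set of the top row contains a vertex of $Z$.*

**Lemma 4.** *Let $g=8k^3$. Suppose that $G$ has a $g\times g$ grid minor whose top-row branch sets are perfectly matched by free edges. Then $P_k$ is a minor of $(G,N)$.*

*Proof.* Regard the $4k^3$ matching edges as intervals $[l,r]$ of column numbers.

First suppose that $k-1$ intervals are pairwise disjoint. Divide the columns into $k$ consecutive groups by cutting immediately after the left end of each of these intervals. In each row, merge the branch sets of each group, and keep the top $k$ rows. Consecutive top-row sets are now joined by free edges, so we have $P_k$.

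Otherwise, fewer than $k$ points meet all intervals. Hence at least $4k^2$ intervals share a point, and all their left ends precede all their right ends. By the Erdős–Szekeres theorem, $2k-2$ of them satisfy $l_1<\dots<l_{2k-2}$ with $r_1,\dots,r_{2k-2}$ monotone.

For $1\le a<k$, consider the segment of the top row from $r_{2a-1}$ to $r_{2a}$. These segments are disjoint. Merge the $a$-th segment into the top-row branch set $l_{2a}$ through the matching edge $l_{2a}r_{2a}$. Discard everything else to the right of column $l_{2k-2}$. The free edge $l_{2a-1}r_{2a-1}$ now joins the branch sets $l_{2a-1}$ and $l_{2a}$. We have $k-1$ disjoint intervals and finish as before. □

*Proof (Theorem 2).* Put $g=8k^3$ and take $K>g^2$ as in Lemma 3. We prove the following by induction on $|V|$.

*If $(G,N)$ has no $P_k$ minor and $W\subseteq V$ has at most $3K-2$ vertices, then there is a decomposition of width at most $4K$ with $W\subseteq A_{\rm root}$.*

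If $|V|\le3K-2$, one bag suffices. Otherwise enlarge $W$ to exactly $3K-2$ vertices. We will specify root sets $A\subseteq B$ and proper subsets of $V$, called *pieces*. Each piece $C$ is decomposed by induction, with $B\cap C$ in place of $W$, and attached to the root. This ensures (D1).

**Case 1.** Some separation of order less than $K$ has at least $K$ vertices of $W$ on each side.

Let its vertex sets $C,D$ be the pieces, and put $A=B=W\cup(C\cap D)$. Then $|A|\le4K$, and

$$|B\cap C|=|W\setminus D|+|C\cap D|\le3K-3 .$$

In particular $W\not\subseteq C$, so $C$ is a proper subset. The same holds for $D$. Conditions (D2) and (D3) are trivial at the root.

**Case 2.** There is no such separation.

The separations of order less than $K$ whose first member contains fewer than $K$ vertices of $W$ then form a tangle, because $3(K-1)<|W|$.

For $C\subseteq V$, let $\partial C$ be the set of vertices of $C$ with a neighbor outside $C$. We have the standard inequality

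$$|\partial(C\cap C')|+|\partial(C\cup C')|\le|\partial C|+|\partial C'|.\tag{2}$$

Call $C$ *small* if $|\partial C|<K$ and $|W\cap C|<K$. The intersection or union of two small sets is small whenever its boundary has fewer than $K$ vertices. For the union, this holds because at least $K$ vertices of $W$ lie outside it and Case 1 does not apply.

Call $Z$ *linked* if $|\partial C|\ge|Z|$ for every small $C\supseteq Z$. Choose a largest matching of at most $g/2$ free edges whose vertex set $Z$ is linked. The empty matching is allowed. If $|Z|=g$, Lemmas 3 and 4 give a $P_k$ minor. Hence $z:=|Z|\le g-2$.

*Locating the free edges.* Let $\mathcal F$ be the family of small sets $C\supseteq Z$ with $|\partial C|\le z+1$. The intersection and union of two members are small by (2). They contain $Z$, so their boundaries have at least $z$ vertices.

By (2), the members with boundary size exactly $z$ are closed under union. The set $Z$ is one of them. Let $C_0$ be the largest, and put $X=\partial C_0$. Again by (2), $C\cup C_0\in\mathcal F$ for every $C\in\mathcal F$.

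Let $C_1,\dots,C_p$ be the maximal members of $\mathcal F$ other than $C_0$. They contain $C_0$ and have boundary size $z+1$. For distinct $i,j\ge1$, maximality gives $|\partial(C_i\cup C_j)|\ge z+2$. So (2) implies

$$C_i\cap C_j=C_0 .\tag{3}$$

If a free edge $e$ is disjoint from $C_0$, then $Z\cup e$ is not linked. Hence *every free edge disjoint from $C_0$ lies inside some $C_i$.*

*Choosing the pieces.* Call $i\ge1$ *exceptional* if $X\not\subseteq\partial C_i$, and *ordinary* otherwise. If $i$ is exceptional, some $x\in X$ has all its neighbors in $C_i$. One of these neighbors lies outside $C_0$, and by (3) it determines $i$. So there are at most $z$ exceptional indices.

Let $C^*$ be the union of $C_0$ and the exceptional $C_i$, and let $Y$ be the union of their boundaries. Then $|Y|\le z(z+2)<K$. All partial unions have boundary inside $Y$, so $C^*$ is small.

For ordinary $i$, put $D_i=C_i\setminus C_0$. By (3), these sets are disjoint from each other and from $C^*$. We have $\partial C_i=X\cup\{c_i\}$ for some $c_i\in D_i$. All neighbors of $D_i\setminus\{c_i\}$ lie in $D_i\cup X$.

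The pieces are $C^*$ and the sets $D_i\cup X$. Each lies in a small set, so it is a proper subset of $V$. Put $A=W\cup Y$. Let $B$ consist of $A$, the vertices $c_i$, and all vertices that lie in no piece.

*Verification.* We have $|A|\le4K$. Two pieces meet only in $X\subseteq B$. An edge with an end in $C^*\setminus Y$ or in $D_i\setminus\{c_i\}$ lies in the corresponding piece, and every other edge lies in $B$. Moreover,

$$B\cap C^*=Y\cup(W\cap C^*),\qquad B\cap(D_i\cup X)=X\cup\{c_i\}\cup(W\cap D_i).$$

These sets have fewer than $2K$ vertices, so induction applies and gives a tree decomposition. Each has at most one vertex outside $A$, which proves (D3).

Finally, suppose that a free edge lies in $B\setminus A$. It is disjoint from $C^*$, so it lies in $D_i$ for an ordinary $i$. But $D_i$ contains at most one vertex of $B\setminus A$. This contradiction proves (D2). □

## C Proofs of the Lower Bounds

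*Proof (Lemma 1).* Give each non-free edge $pq$ of $P_k$ a weight $\lambda_{pq}\ge0$, and consider

$$Q(\mathbf y)=\sum_{pq}\lambda_{pq}(y_p-y_q)^2+\sum_{p\in I}y_p^2 .$$

The block $Q_{II}$ of its matrix is positive definite. Put $F=-Q_{II}^{-1}Q_{IU}$ and $\Lambda=Q_{UU}+Q_{UI}F$. Completing the square gives

$$Q(\mathbf y)=\mathbf y_U^\top\Lambda\mathbf y_U+(\mathbf y_I-F\mathbf y_U)^\top Q_{II}(\mathbf y_I-F\mathbf y_U).\tag{4}$$

*Choice of weights.* For $j\ge2$, let $\Lambda_j$ be the square submatrix of $\Lambda$ with rows $1,\dots,2^{j-1}$ and columns $U_j$. Its determinant is a rational function of the weights, defined for all nonnegative weights. We show that it is not identically zero.

Put $b=2^{j-1}$. For $a=1,\dots,b$, take the path that descends from the top of column $b+1-a$ to row $a+1$, runs to column $b+a$, and ascends to the top. These paths are disjoint. Give their edges weight $1$ and all other edges weight $0$.

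The form $Q$ now splits over the paths, so an entry of $\Lambda_j$ vanishes unless its row and column are the ends of one path. In that case it is, up to sign, the off-diagonal corner entry of the inverse of a tridiagonal matrix with off-diagonal entries $-1$. By Cramer's rule this entry is nonzero. Hence $\det\Lambda_j\ne0$ for these weights.

Consequently there are positive rational weights for which $\Lambda_2,\dots,\Lambda_m$ are all invertible. We find such weights by enumeration and fix them.

*Choice of signals.* We define nonzero vectors $\mathbf v_j\in\mathbb Q^U$ supported on $U_j$. Let $\mathbf v_1$ be the first unit vector $\mathbf e_1$. For $j\ge2$, define the entries of $\mathbf v_j$ on $U_j$ by

$$\Lambda_j\mathbf v_j=\mathbf e_2+\sum_{i<j}J_{ij}\frac{\mathbf v_i}{\|\mathbf v_i\|^2},\tag{5}$$

where the right side is read on the coordinates $1,\dots,2^{j-1}$. Every $\mathbf v_i$ vanishes in coordinate $2$. So the right side is nonzero, and $\mathbf v_j\ne0$. The $\mathbf v_i$ have disjoint supports, so multiplying (5) by $\mathbf v_i^\top$ gives

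$$\mathbf v_i^\top\Lambda\mathbf v_j=J_{ij}\qquad(i<j).\tag{6}$$

*The form $R$.* For $p\in U_j$, write the $p$-th entry of $\mathbf v_j$ as $\sigma_p\rho_p$ with $\sigma_p=\pm1$ and $\rho_p\ge0$. In $Q$, substitute $y_p=\rho_px_p$ for $p\in U$ and $y_p=x_p$ for $p\in I$. For each $j$, choose one $p\in U_j$ and add $(J_{jj}-\mathbf v_j^\top\Lambda\mathbf v_j)x_p^2$. Call the result $R$.

Property 1 holds because $\rho_p\ge0$. Under the hypothesis of property 2 we have $\mathbf y_U=\sum_js_j\mathbf v_j$. So (4) and (6) give (1), where $H$ has columns $F\mathbf v_j$. □

*Proof (Lemma 2).* We use the standard encoding of pairs by sums from a Sidon set. For $1\le t\le hn$, put $\psi(t)=t+2hnt^2$. The sum $\psi(t)+\psi(t')$ determines $t+t'$ through its residue modulo $2hn$. It then determines $t^2+t'^2$, and hence $\{t,t'\}$. With $\psi_i(u)=\psi((i-1)n+u)$, the sum $\psi_i(u)+\psi_j(u')$ therefore determines $(u,u')$ for $i<j$.

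Name the $m$ coordinates of $\mathbf s$ as $s_i$ for $i\le h$ and $s_{ij}$ for $i<j\le h$. Apply Lemma 1 to

$$\mathbf s^\top J\mathbf s=\sum_{i<j}(s_{ij}-s_i-s_j)^2 .$$

The resulting $R$, $H$ and signs depend only on $h$. Let $\delta$ be a positive common denominator of the entries of $H$. Declare the following values *allowed*:

$$s_i\in\{\delta\psi_i(u):1\le u\le n\},\qquad s_{ij}\in\{\delta\psi_i(u)+\delta\psi_j(u'):(u,u')\in E_{ij}\}.$$

For allowed $\mathbf s$, the entries of $\mathbf s$ and $H\mathbf s$ are integers of absolute value at most some $L=O(n^3)$. We take $\{-L,\dots,L\}$ as the label set.

Find the $P_{2^m}$ minor in $(G,N)$ by exhaustive search. Place each square term of $R$ on one vertex of the corresponding branch set. Place each product term on the edge representing its grid edge. This gives a submodular first-order energy $\hat R$ on $G$.

Let $\Pi$ be the sum of the following penalties:

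- $(x_a-x_b)^2$ for every edge $ab$ of a fixed spanning tree of each branch set;
- $(\sigma_px_a-\sigma_{p+1}x_b)^2$ whenever $p,p+1$ lie in one block, where $ab$ is the free edge representing the grid edge from $p$ to $p+1$.

Both kinds of terms fit the pattern. We have $\Pi=0$ exactly when the labeling is constant on the branch sets and its top row has the form in property 2 of Lemma 1, for some $\mathbf s$. Otherwise $\Pi\ge1$.

For each block, choose a vertex $a$ in the branch set of some $p$ in the block. Add a unary term that is $0$ if $\sigma_px_a$ is allowed for that block and $1$ otherwise. Let $\Phi$ be the sum of these terms, and put

$$f=\hat R+\Phi+M\Pi .$$

Here $M$ exceeds $L^2$ times the sum of the absolute coefficients of $R$.

If $\Pi\ge1$, then $f>0$. If $\Pi=0$, then (1) shows that $f\ge0$. Equality holds exactly when $\mathbf s$ is allowed, $s_{ij}=s_i+s_j$ for all $i<j$, and $\mathbf x_I=H\mathbf s$. The first two conditions say that $\mathbf s$ encodes a solution. The third can then be met, by our choice of labels. The chosen vertex in the block of $s_{ij}$ determines $(u_i,u_j)$.

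Every table has $O(n^6)$ entries of $O(\log n)$ bits, which gives the running time. □

*Proof (Theorem 1(c)).* Deciding whether an $n$-vertex graph has a clique of size $h$ is W[1]-hard with parameter $h$ [20]. Given $h$, enumerate $\mathcal C$ until a pattern with a $P_{2^m}$ minor appears, where $m=h(h+1)/2$. By Theorem 2 the search ends, and its running time depends only on $h$.

Apply Lemma 2 with every $E_{ij}$ equal to the adjacency relation of the given graph. Then $\min f=0$ if and only if the graph has an $h$-clique. The number of variables depends only on $h$, so this is a parameterized reduction. □

For part (b), let ${\rm COR}(r)$ be the convex hull of the matrices $\mathbf b\mathbf b^\top$ with $\mathbf b\in\{0,1\}^r$. Every polytope that has ${\rm COR}(r)$ as an affine image needs at least $1.5^r$ inequalities. This bound is due to Kaibel and Weltge [21], following Fiorini et al. [22].

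*Proof (Theorem 1(b)).* Fix an integer $h>\max(6\alpha,1)$. By Theorem 2, some pattern in $\mathcal C$ satisfies the hypothesis of Lemma 2. Apply the lemma with $n=2^b$ and all relations complete, so that every $\mathbf u$ is a solution. Let $f$ be the resulting energy and $\ell=O(n^3)$ its number of labels.

Take an exact LP for this pattern and $\ell$. Let $\mathcal P_0$ be the face on which the objective of $f$ attains its minimum $0$. If $\phi$ is any sum of unary terms, then $f+\varepsilon\phi$ also fits the pattern. Exactness for sufficiently small rational $\varepsilon>0$ shows that the minimum of the objective of $\phi$ on $\mathcal P_0$ equals

$$\min\{\phi(\mathbf x):f(\mathbf x)=0\}.$$

This holds for every $\phi$. So the image of $\mathcal P_0$ in the unary coordinates is the convex hull of the indicator vectors of the labelings with $f=0$.

Read each $u_i$ as a string of $b$ bits. By property 2 of Lemma 2, the product of any two of the $hb$ bits is a function of the label of one variable. It is therefore linear in the indicator vector. Hence ${\rm COR}(hb)$ is an affine image of $\mathcal P_0$.

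A face needs no more inequalities than the polytope. The LP thus has size at least

$$1.5^{hb}\ge n^{h/2}=\Omega(\ell^{h/6}),$$

which exceeds $\ell^\alpha$ for all large $b$. Finally, on a fixed pattern the relaxation of level $r$ has $O(\ell^r)$ inequalities. Taking $\alpha>r$ shows that it is not exact. □

## D Proof for Image Grids

*Proof (Corollary 1).* A single bag, with one end of every free edge in $A$, shows that $w\le|N|$.

Let the grid have side length $a\ge2$. If $a\le2w$, then $|N|\le2a^2\le8w^2$, which suffices. So let $a>2w$, and take a decomposition of width $w$. As in every tree decomposition, there is a node $t$ such that each component $C$ of $G-B_t$ has at most $a^2/2$ vertices.

The neighbors of $C$ lie in the intersection of $B_t$ with one adjacent bag. By (D1) and (D3), there are at most $w$ of them, and at most one lies outside $A_t$. The rows and columns that avoid these neighbors form a connected set with at least $a^2-w^2>a^2/2$ vertices. This set is disjoint from $C$, so $|C|\le w^2$.

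The grid is 2-connected, so $C$ has at least two neighbors, and one of them is in $A_t$. Hence there are at most $4w$ components. By (D2), every free edge has an end in $A_t$ or in a component. These are at most $w+4w^3$ vertices, each of degree at most $4$. This proves the inequality, and Theorem 1 gives the second assertion. □
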